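# A Short Proof of Rizk's Expansion of the Conditional Nearest Neighbor Risk

Claude

*Autonomous unpublished manuscript*

## Summary

Let $R_m(x)$ be the probability that the nearest neighbor rule, trained on $m$ observations from two classes, misclassifies the pattern $x$. For smooth densities on the line with positive mixture density, Rizk [10] expanded $R_m(x)$ in the inverse factorials $1/((m+1)\cdots(m+k))$. He assumed two tail conditions and the vanishing of certain remainders.

We obtain this result from one observation: $R_m(x)/m!$ is the value at $1$ of the $m$-fold primitive of a bounded function, and Rizk's series is the Taylor series of that primitive. The proof needs no partial integration and neither tail condition. The remainder condition is kept for the convergent series. The asymptotic expansion of order $N$ needs only $N$ derivatives of the densities near $x$ and a positive mixture density at $x$. Rizk's theorems for a half-line, for an interval and for powers of $1/m$ follow in a few lines each.

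## 1 Introduction and Model

Let $(X,\theta)$ consist of a pattern $X\in\mathbb R^d$ and its class $\theta\in\{1,2\}$. Class $l$ has prior probability $p_l>0$ and density $f_l$. The mixture density is $f=p_1f_1+p_2f_2$, with support $S$. Throughout, $x$ is a fixed point with $f(x)>0$.

### 1.1 Nearest Neighbor Procedure

The training sequence consists of $m\ge1$ independent copies $(X^{(i)},\theta^{(i)})$ of $(X,\theta)$, independent of that pair. The procedure returns the label $\theta'$ of the training pattern closest to $X$. Ties have probability zero. We study
$$R_m(x)=P(\theta'\ne\theta\mid X=x).$$
Under this conditioning, $\theta$ is independent of the training sequence and equals $l$ with probability $p_lf_l(x)/f(x)$.

### 1.2 Literature Review

The rule is due to Fix and Hodges [4], and Cover and Hart [3] determined its limiting risk. Cover [2] obtained the rate $m^{-2}$ in dimension one. Psaltis, Snapp and Venkatesh [9] and Snapp and Venkatesh [12] gave complete expansions of the unconditional risk. These rate results concern smooth densities with bounded support.

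Rizk [10] expanded the conditional risk, allowing unbounded support. He splits $R_m(x)$ into two integrals and integrates each repeatedly by parts. The remainders are controlled by tail conditions and dominated convergence, and the calculation is done separately for three kinds of support. A second expansion is derived there by Laplace's method, using Lagrange inversion and incomplete gamma functions. Laplace's method is used again in [11].

Measuring a ball by its probability is a standard device in this subject; see Biau and Devroye [1] and, recently, Györfi, Pestov, Walk and Weiss [5]. The closest work in method is that of Percus and Martin [8] on mean neighbor distances. They make this substitution, assume a power series in the new variable, and evaluate a beta integral for each term. The underlying link between power series and inverse factorial series is classical; see Nielsen [6] and Weniger [13, Section 3].

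We borrow the substitution. Our contribution is to read the resulting expression for the risk as a repeated integral. This gives the coefficients, the exact remainder and the boundary terms together, without analyticity.

### 1.3 Results of the Work

The main result of [10], Theorem 2.1.6, is the formula
$$R_m(x)=\frac{2p_1p_2f_1(x)f_2(x)}{f^2(x)}+\sum_{k=2}^\infty\frac{\eta_k(0)}{(m+1)\cdots(m+k)}\tag{1.3.1}$$
for $d=1$, with $\eta_k$ as in Definition 1.4.1 below. It assumes infinitely differentiable densities, $f(x-\rho)+f(x+\rho)>0$ for all $\rho>0$, two tail conditions, and remainders tending to zero.

Theorem 2.1.2 proves (1.3.1) under these assumptions with the tail conditions omitted. The whole proof consists of Lemma 1.4.2, the chain rule and the fundamental theorem of calculus. No boundary terms at infinity arise, and no series is integrated term by term.

Section 2.2 obtains Theorems 2.2.8 and 2.3.7 of [10] by subtracting a jump, and corrects a misprint in their leading terms. Section 3 obtains Theorem 4.1.2 of [10], with finitely many derivatives in place of analyticity.

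### 1.4 The Finite Sample Risk

#### 1.4.1 Definition

Let $g_l$ be the density of $|X^{(1)}-x|$ given $\theta^{(1)}=l$. For $d=1$ we take
$$g_l(\rho)=f_l(x-\rho)+f_l(x+\rho).$$
Put $g=p_1g_1+p_2g_2$, $G(\rho)=\int_0^\rho g$ and $w_l=p_1p_2f_l(x)/f(x)$. Define
$$\eta_0=\frac{w_1g_2+w_2g_1}{g},$$
with $\eta_0=0$ where $g=0$. Whenever they exist, let
$$\eta_k=\frac{\eta_{k-1}'}{g},\qquad L_N(m)=\int_0^\infty\eta_N'(\rho)\,(1-G(\rho))^{m+N}\,d\rho .$$

In [10] the same recursion is started from $g_2/g$ and from $g_1/g$. This gives functions $q_k,\bar q_k$ and integrals $I_{N+1},J_{N+1}$. By linearity,
$$\eta_k=w_1q_k+w_2\bar q_k,\qquad L_N(m)=w_1I_{N+1}+w_2J_{N+1}.\tag{1.4.1}$$
In particular, the numbers $\eta_k(0)$ are the coefficients of [10].

Write $T\varphi(u)=\int_0^u\varphi$ and $e_k(u)=u^k/k!$. The operator $T$ preserves inequalities, and $T^ne_k=e_{n+k}$. We also use Cauchy's formula
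$$T^n\varphi(u)=\int_{0<u_1<\dots<u_n<u}\varphi(u_1)\,du_1\cdots du_n=\int_0^u\varphi(t)\,e_{n-1}(u-t)\,dt.\tag{1.4.2}$$
It holds by Fubini's theorem whenever the last integral converges absolutely, since for $u_1=t$ the other variables fill a simplex of volume $e_{n-1}(u-t)$.

#### 1.4.2 Lemma

*For $0\le u<1$ let $G^{-1}(u)=\inf\{\rho\ge0:G(\rho)\ge u\}$ and $h(u)=\eta_0(G^{-1}(u))$. Then $0\le h\le1$ and*
$$R_m(x)=m!\;T^mh(1).\tag{1.4.3}$$

**Proof:**
By Bayes' formula,
$$\eta_0(\rho)=\frac{p_1f_1(x)}{f(x)}\,\frac{p_2g_2(\rho)}{g(\rho)}+\frac{p_2f_2(x)}{f(x)}\,\frac{p_1g_1(\rho)}{g(\rho)}$$
is the probability that a training pattern at distance $\rho$ from $x$ has a label other than $\theta$. Thus $0\le h\le1$. The training pairs are independent, so conditioning on all $m$ distances gives
$$R_m(x)=E\,\eta_0\big(\min_i|X^{(i)}-x|\big).$$
The distances are distributed as $G^{-1}(U_1),\dots,G^{-1}(U_m)$, with the $U_i$ independent and uniform on $(0,1)$. As $G^{-1}$ is nondecreasing, $R_m(x)=E\,h(\min_iU_i)$. By (1.4.2), each of the $m!$ orderings of the $U_i$ contributes $T^mh(1)$. ∎

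## 2 The Factorial Expansion of $R_m(x)$

From now on $d=1$, except in 2.1.4.

### 2.1 Support $S=(-\infty,\infty)$

First we identify the derivatives of $h$.

#### 2.1.1 Lemma

*Let $N\ge1$. Suppose that $g>0$ and that $g_1,g_2$ are $N$ times differentiable on an interval $[0,\rho_1)$ or $(\rho_0,\rho_1)$. On that interval,*
$$h^{(k)}(G(\rho))=\eta_k(\rho),\qquad 0\le k\le N.$$
*Moreover $\eta_0(0)=2p_1p_2f_1(x)f_2(x)/f^2(x)$. If $f_1,f_2$ are $N$ times differentiable near $x$, then $\eta_k(0)=0$ for odd $k\le N$.*

**Proof:**
On the interval we have $G'=g>0$ and $h\circ G=\eta_0$. The chain rule gives $\frac{d}{du}=\frac1g\frac{d}{d\rho}$ for $u=G(\rho)$, which proves the first claim. The second follows from $g_l(0)=2f_l(x)$. Finally, $f_l(x-\rho)+f_l(x+\rho)$ is even in $\rho$, so the $\eta_k$ are alternately even and odd. ∎

#### 2.1.2 Theorem

*For $N\ge1$ put*
$$\Delta_N(m)=R_m(x)-\sum_{k=0}^N\frac{m!}{(m+k)!}\,\eta_k(0).$$

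*(a) If $f_1,f_2$ are $N$ times differentiable near $x$, then $\Delta_N(m)=o(m^{-N})$ as $m\to\infty$. This holds for any support.*

*(b) If $f_1,f_2\in C^{N+1}(\mathbb R)$, $g>0$ on $[0,\infty)$, and the integral $L_N(m)$ exists, then*
$$\Delta_N(m)=\frac{m!}{(m+N)!}\,L_N(m).$$

*(c) If $f_1,f_2\in C^\infty(\mathbb R)$ and $g>0$ on $[0,\infty)$, then (1.3.1) holds for every $m$ such that*
$$\frac{m!}{(m+N)!}\,L_N(m)\longrightarrow0\qquad(N\to\infty).\tag{2.1.1}$$

**Proof:**
Let $r=h-\sum_{k=0}^N\eta_k(0)e_k$. This function is bounded on $[0,1)$, and $r(0)=\dots=r^{(N)}(0)=0$ by Lemma 2.1.1. Since $T^me_k(1)=1/(m+k)!$, Lemma 1.4.2 gives
$$\Delta_N(m)=m!\;T^mr(1).$$

(a) We have $r(u)=o(u^N)$ as $u\to0$, and $r$ is bounded. So for each $\varepsilon>0$ there is a constant $C$ with $|r|\le\varepsilon e_N+Ce_{N+1}$ on all of $[0,1)$. Applying $m!\,T^m$ yields
$$|\Delta_N(m)|\le\frac{\varepsilon\,m!}{(m+N)!}+\frac{C\,m!}{(m+N+1)!}\le\frac{\varepsilon}{m^N}+\frac{C}{m^{N+1}}.$$

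(b) The fundamental theorem of calculus gives $r=T^{N+1}h^{(N+1)}$ on $[0,1)$. Hence, by (1.4.2),
$$\Delta_N(m)=m!\;T^{m+N+1}h^{(N+1)}(1)=\frac{m!}{(m+N)!}\int_0^1h^{(N+1)}(t)(1-t)^{m+N}\,dt.$$
For $t=G(\rho)$ we have $h^{(N+1)}(t)\,dt=\eta_N'(\rho)\,d\rho$. The last integral is therefore $L_N(m)$, whose existence justifies the use of (1.4.2).

(c) Let $N\to\infty$ in (b), and insert the values of $\eta_0(0)$ and $\eta_1(0)$. ∎

The remainder condition of [10] is (2.1.1) with $I_{N+1}$, and with $J_{N+1}$, in place of $L_N(m)$. By (1.4.1) it implies (2.1.1). Thus **part (c) contains Theorem 2.1.6 of [10]**. Part (b) also shows that, when the integrals exist, (2.1.1) is necessary for (1.3.1).

#### 2.1.3 Remark

We have read $L_N(m)$ as a Lebesgue integral. The result is the same if it exists only as an improper integral at its upper limit. Indeed, with $n=m+N$ and $u<1$, formula (1.4.2) gives
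$$n!\;T^mr(u)=\int_0^1h^{(N+1)}(t)(1-t)^n\left(\frac{(u-t)_+}{1-t}\right)^ndt.$$
The last factor lies in $[0,1]$ and is nonincreasing in $t$. By Abel's test, the integral converges uniformly in $u$. As $u\uparrow1$, the factor tends to $1$ locally uniformly on $[0,1)$, so the right side tends to $L_N(m)$. The left side tends to $n!\,T^mr(1)$ because $r$ is bounded.

#### 2.1.4 Multidimensional Case

Lemma 1.4.2 and the chain rule do not depend on $d$. Suppose that $g_1,g_2$ are smooth and $g>0$ on $(0,\infty)$, and that $\eta_0,\dots,\eta_N$ have finite limits at $0$. Then (a) and (b) hold with the same proof and with these limits as coefficients, although the odd coefficients need not vanish. This is the extension indicated in [10, 2.1.7]. In higher dimensions the finiteness of the limits has to be assumed.

### 2.2 Supports $S=(0,\infty)$ and $S=(a,b)$

Let $S=(a,b)$ with $-\infty<a<b\le\infty$. Suppose that $f_1,f_2$ vanish outside $S$ and are infinitely differentiable on $S$, and that $f>0$ on $S$. By reflection we may assume $c:=x-a\le b-x$.

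The $\eta_k$ are smooth on $[0,c)$ and on $(c,b-x)$, and $L_N(m)$ now means the integral over these two intervals. Put
$$\tau=1-G(c)=P(X^{(1)}>2x-a),\qquad \beta_k=\eta_k(c+)-\eta_k(c-).$$
We assume that these one-sided limits are finite, as do the formulas of [10] in which they appear. If $c=b-x$, then $\tau=0$ and we set $\beta_k=0$.

#### 2.2.1 Theorem

*Under these assumptions, whenever $L_N(m)$ exists,*
$$R_m(x)=\sum_{k=0}^N\frac{m!}{(m+k)!}\Big(\eta_k(0)+\beta_k\tau^{m+k}\Big)+\frac{m!}{(m+N)!}\,L_N(m).$$
*If (2.1.1) holds, the corresponding infinite series converges to $R_m(x)$.*

**Proof:**
By Lemma 2.1.1, $h^{(k)}$ jumps by $\beta_k$ at $s=1-\tau$ and is smooth elsewhere on $[0,1)$. There is no jump if $\tau=0$. We remove the jumps by truncated powers, as is usual for splines.

Let $\tilde e_k(u)=e_k(u-s)$ for $u>s$ and $\tilde e_k(u)=0$ otherwise, and put
$$r=h-\sum_{k=0}^N\big(\eta_k(0)e_k+\beta_k\tilde e_k\big).$$
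Then $r,r',\dots,r^{(N)}$ vanish at $0$ and extend continuously across $s$. Hence $r=T^{N+1}h^{(N+1)}$ away from $s$. Apply $m!\,T^m$ as in Theorem 2.1.2(b), using
$$T^m\tilde e_k(1)=\tilde e_{m+k}(1)=\frac{\tau^{m+k}}{(m+k)!}.$$
Remark 2.1.3 applies unchanged. ∎

In the notation of [10], $\eta_k=w_1\lambda_k+w_2\bar\lambda_k$ on $(c,b-x)$. Our $\beta_k$ are therefore the coefficients called $\beta_k$ and $\xi_k$ there, and
$$L_N(m)=w_1(I'_{N+1}+I''_{N+1})+w_2(J'_{N+1}+J''_{N+1}).$$
So the remainder conditions of [10] again imply (2.1.1), and Theorems 2.2.8 and 2.3.7 of [10] follow. The leading terms printed in those two theorems lack the factor $2$ of $\eta_0(0)$.

#### 2.2.2 Example

Take the triangular densities of [10, 3.2.2], namely $f_1(y)=2-2y$ and $f_2(y)=2y$ on $(0,1)$, with $p_1=p_2=\frac12$. Let $x<\frac12$. Then $\eta_0(\rho)=2x(1-x)$ for $\rho<x$. For $x<\rho<1-x$ we have $g=1$ and $\eta_0(\rho)=x+(1-2x)(x+\rho)$.

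Thus $\tau=\beta_1=1-2x$, $\beta_0=x(1-2x)$ and $L_1(m)=0$, and we obtain
$$R_m(x)=2x(1-x)+x(1-2x)^{m+1}+\frac{(1-2x)^{m+2}}{m+1}.$$
For $m=1$ this equals $\frac12$, as it must when a single training label is a fair coin. This confirms the factor $2$.

## 3 The Expansion of $R_m(x)$ in Powers of $1/m$

The second expansion of [10] also follows from Lemma 1.4.2. The estimate below is the usual proof of Watson's lemma (see [7]), which is especially short for a bounded function.

### 3.1 A General Result

#### 3.1.1 Theorem

*Let $N\ge1$, and let $f_1,f_2$ be $N$ times differentiable near $x$. Put $\psi(v)=e^{-v}h(1-e^{-v})$ and $A_k=\psi^{(k)}(0)$. Then, as $m\to\infty$,*
$$R_{m+1}(x)=(m+1)\sum_{k=0}^{N-1}\frac{A_k}{m^{k+1}}+O(m^{-N}).$$

**Proof:**
By (1.4.3), (1.4.2) and the substitution $t=1-e^{-v}$,
$$R_{m+1}(x)=(m+1)\int_0^1h(t)(1-t)^m\,dt=(m+1)\int_0^\infty\psi(v)e^{-mv}\,dv.$$
The function $\psi$ is bounded, and it is $N$ times differentiable near $0$ by Lemma 2.1.1. Hence there is a constant $C$ with
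$$\Big|\psi-\sum_{k<N}A_ke_k\Big|\le Ce_N\quad\text{on }[0,\infty).$$
Now integrate, using $\int_0^\infty e_k(v)e^{-mv}\,dv=m^{-k-1}$. ∎

#### 3.1.2 Corollary

*Under the same assumptions with $N\ge3$,*
$$R_{m+1}(x)=\eta_0(0)+\frac{\eta_2(0)}{m^2}+\frac{\eta_0(0)+\eta_2(0)}{m^3}+(m+1)\sum_{k=3}^{N-1}\frac{A_k}{m^{k+1}}+O(m^{-N}),$$
*where, with all functions evaluated at $x$,*
$$\eta_0(0)=\frac{2p_1p_2f_1f_2}{f^2},\qquad\eta_2(0)=p_1p_2\,\frac{f_1f_2''f-2f_1f_2f''+f_1''f_2f}{4f^5}.$$

**Proof:**
Since $h'(0)=0$, we have $A_0=\eta_0(0)$, $A_1=-\eta_0(0)$ and $A_2=\eta_0(0)+\eta_2(0)$. Insert these in Theorem 3.1.1. By evenness, $\eta_2(0)=\eta_0''(0)/(2f)^2$ and $(g_l/g)''(0)=(f_l''f-f_lf'')/f^2$, which gives the last formula. ∎

This is Theorem 4.1.2 of [10], whose prefactor $e^{-mP(x,0)}$ equals $1$. The higher coefficients agree as well. In [10], $A_k/k!$ is the $k$-th Taylor coefficient of $(1-G)(w_1g_2+w_2g_1)/g$ in the variable $v=-\log(1-G)$, and that function is $\psi$.
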